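# Exact Evaluation of Degree-$d$ Energy Function Expansions for Nonlinear Balanced Truncation in $n^{d/2+O(\sqrt d)}$ Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable nonlinear balanced truncation relies on Taylor approximations of the $\mathcal H_\infty$ energy functions. For a system with $n$ states, the existing exact methods obtain the degree-$d$ approximation in $O(n^{d+1})$ operations and then evaluate it in $O(n^d)$ operations. We evaluate the same polynomial and its gradient exactly at a given state, without forming its coefficient vectors. For quadratic systems and fixed $d\ge3$, the total cost is $O(n^\theta)$ with $\theta=\min\{\lfloor 2d/3\rfloor+2,\ d/2+\sqrt d+4\}$. For polynomial control-affine systems of fixed degree, only the additive constants change. Like the existing methods, ours starts from the stabilizing Riccati solution and a Schur form of the closed-loop matrix. It needs no assumption on damping, diagonalizability, resonances, sparsity or rank. Conversely, evaluating the degree-$d$ term is at least as hard as counting the solutions of $d$-SUM. The leading term $d/2$ therefore cannot be lowered without a corresponding advance for that problem.

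## 1. Introduction

Balanced truncation reduces a control system by discarding states that are hard to reach and have little effect on the output. For nonlinear systems, Scherpen [1, 2] measures these properties by a past and a future energy function, each of which solves a Hamilton–Jacobi–Bellman (HJB) equation. In high dimensions these equations are usually treated by the power series method of Al'brekht [3] and Lukes [4].

Kramer, Gugercin, Borggaard and Balicki [5] made this approach scalable for quadratic systems. Their main theorem characterizes the degree-$k$ coefficient by a Kronecker-structured linear system with $n^k$ unknowns, which they solve in $O(n^{k+1})$ operations. Corbin and Kramer [6] extended the theorem to polynomial control-affine systems. The recent account [7] still reports $O(n^{d+1})$ operations and $O(n^d)$ storage for the full degree-$d$ expansion. The cheaper methods we know of give up exactness. They compute the higher coefficients in a reduced space [7], or they approximate the inverse of the Kronecker sum by quadrature [8, 9].

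Another line of work expands along one direction at a time. The modal series method [10] replaces the nonlinear optimality system by a sequence of linear boundary value problems, and Alger et al. [11] probe derivative tensors of implicit maps in a similar way. We start from this recursion. On its own it brings no saving in exact arithmetic: its $j$th term generically contains on the order of $n^j$ exponentials, and running it to degree $d$ again takes $O(n^{d+1})$ operations.

This paper makes three contributions. First, under the hypotheses of [5], we evaluate the degree-$d$ Taylor polynomial and its gradient exactly in $O(n^{\lfloor2d/3\rfloor+2})$ operations (Theorem 2). This lowers the exponent for every $d\ge4$. For $d\ge7$, the whole computation is asymptotically cheaper than reading a precomputed coefficient vector once. Second, we lower the exponent to $d/2+\sqrt d+4$ (Theorem 3). Both results extend to the systems of [6], and both have a finite-precision version when the data, the Riccati solution and the triangularization are rational (Theorem 4). Third, we reduce the counting version of $d$-SUM to the evaluation problem (Theorem 5). For quadratic systems, the exponents of $n$ compare as follows.

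| $d$ | 4 | 5 | 6 | 7 | 10 | 16 | 100 |
|---|---|---|---|---|---|---|---|
| [5, 6, 7] | 5 | 6 | 7 | 8 | 11 | 17 | 101 |
| this paper | 4 | 5 | 6 | 6 | 8 | 12 | 64 |

Our costs are per evaluation point, and their constants depend on $d$. We do not list the $\binom{n+d-1}{d}$ coefficients of degree $d$, which would take $\Omega(n^d)$ operations. Any single coefficient, or the restriction to a subspace of fixed dimension, is available at the stated cost (Corollary 1).

Several classical ideas enter the proofs: meeting in the middle [12], fast summation with Cauchy kernels [13], and cutting a tree between one third and two thirds of its size [14]. Trading high-order perturbations for adjoint solutions is familiar from Wigner's $2n+1$ rule. The new step is an integration by parts on tensor products of trajectory terms. It splits each Taylor term into integrals of two factors of almost equal degree, coupled through only $O(\sqrt d)$ indices.

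Section 2 fixes the setting. Section 3 develops and analyzes the method. Section 4 presents a scalar example and the hard instances, and Section 5 concludes.

## 2. Energy functions and their Taylor coefficients

Section 2.1 recalls the HJB equations and the result that we improve. Section 2.2 introduces the Hamiltonian system and the cost model.

### 2.1. The $\mathcal H_\infty$ energy functions

Consider
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\mathbb R^n,$$
with at most $n$ inputs and $n$ outputs. The maps $f,g,h$ are polynomial, with $f(0)=0$ and $h(0)=0$. Put $A=Df(0)$, $B=g(0)$, $C=Dh(0)$ and
$$\ell=\max\{2,\ \deg f,\ 2\deg g+1,\ 2\deg h-1\}.$$
The *quadratic systems* of [5] have $f(x)=Ax+F(x\otimes x)$, $g(x)=B$ and $h(x)=Cx$, so that $\ell=2$.

Let $\eta=1-\gamma^{-2}$, where $\gamma$ is the $\mathcal H_\infty$ gain parameter. The future and past energy functions solve $\mathcal H^\pm(x,\nabla\mathcal E^\pm(x))=0$, where
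$$\mathcal H^+(x,p)=p^\top f-\tfrac\eta2\|g^\top p\|^2+\tfrac12\|h\|^2,\qquad
\mathcal H^-(x,p)=-p^\top f-\tfrac12\|g^\top p\|^2+\tfrac\eta2\|h\|^2 .$$
We treat both cases together and drop the superscript. For a symmetric matrix $W$, set
$$S=\eta BB^\top,\ \ A_c=A-SW\quad\text{(future)},\qquad S=BB^\top,\ \ A_c=-A-SW\quad\text{(past)}.$$

**Assumption 1.** The quadratic part of $\mathcal H(x,Wx)$ vanishes, that is, $W$ solves the associated Riccati equation, and $A_c$ is Hurwitz.

This holds under the hypothesis $\gamma>\gamma_0$ of [5], where $\gamma_0$ is the optimal $\mathcal H_\infty$ gain; see the proof of [5, Thm. 6]. For a square matrix $Y$, let $\mathcal L_k(Y)=Y\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes Y$ denote the $k$-fold Kronecker sum.

**Theorem 1** ([5, Thms. 4–6]; [6] for polynomial systems). *Under Assumption 1, the HJB equation has a unique formal solution*
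$$\mathcal E(x)=\tfrac12x^\top Wx+\sum_{k\ge3}E_k(x),\qquad E_k(x)=\tfrac12w_k^\top x^{\otimes k},$$
*with symmetric $w_k\in\mathbb R^{n^k}$. Each $w_k$ is the symmetrized solution of a linear system with the invertible matrix $\mathcal L_k(A_c^\top)$, whose right-hand side is determined by the lower coefficients.*

Our task is to compute $E_k(x)$ and $\nabla E_k(x)$ for $3\le k\le d$ at a given $x$. All power series below are formal, so convergence plays no role.

### 2.2. The Hamiltonian system and the cost model

By Assumption 1,
$$K(\xi,q):=\mathcal H(\xi,W\xi+q)=q^\top A_c\xi-\tfrac12q^\top Sq+(\text{terms of degrees }3,\dots,\ell+1).$$
With $z=(\xi,q)$, the equations $\dot\xi=\nabla_qK$ and $\dot q=-\nabla_\xi K$ take the form
$$\dot z=Mz+\sum_{i=2}^{\ell}P_i\,z^{\otimes i},\qquad M=\begin{bmatrix}A_c&-S\\0&-A_c^\top\end{bmatrix}.\tag{1}$$
The matrices $P_i$ have $O(n^{\ell+1})$ entries. They are formed by matrix products with inner dimension $O(n)$, in $O(n^{\ell+2})$ operations.

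As in [5], we take $W$ and a triangularization $A_c=QTQ^{-1}$, such as a Schur form, as given. We count exact arithmetic operations in $\mathbb C$ and comparisons of real and imaginary parts. The constants in $O(\cdot)$ depend only on $d$ and $\ell$, and *bounded* means bounded in terms of $d$ and $\ell$.

The matrix $\operatorname{diag}(Q,Q^{-\top})$, with its last $n$ columns reversed, triangularizes $M$. Kronecker powers then triangularize $\mathcal L_r(M^\top)$, and this change of coordinates costs $O(n^{r+1})$ per vector.

## 3. Evaluating energy functions via exponential polynomials

Sections 3.1 and 3.2 provide the basic operations. Section 3.3 derives the identities behind the method, and Sections 3.4 and 3.5 apply them in two different orders. Sections 3.6 and 3.7 give the complete algorithm and its finite-precision version.

### 3.1. Exponential polynomials

**Definition 1.** An *exponential polynomial* is a finite sum $\varphi(t)=\sum_\lambda p_\lambda(t)e^{\lambda t}$ with distinct exponents satisfying $\operatorname{Re}\lambda<0$, where $p_\lambda$ is a vector-valued polynomial with degree bound $\nu_\lambda$. Its *order* is $\sum_\lambda(\nu_\lambda+1)$ and its *degree* is $\max_\lambda\nu_\lambda$.

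We store all coefficients up to the degree bounds, including those that happen to vanish. The order and the number of exponents are subadditive under sums. They are submultiplicative under bilinear products, because $\nu+\nu'+1\le(\nu+1)(\nu'+1)$. Degrees add under products.

Products are formed term by term, and equal exponents are merged by sorting. Each pair of terms will cost at least $n$ operations, so the sorting is negligible. The integral of a product can be found much faster than the product itself.

**Lemma 1.** *If $\varphi$ and $\psi$ are scalar exponential polynomials of order at most $D\ge2$, then $\int_0^\infty\varphi\psi\,dt$ can be computed in $O(D\log^2D)$ operations.*

*Proof.* This is the confluent form of the method in [13]. We use fast polynomial arithmetic [15, Chs. 8–10].

The Laplace transform $\hat\psi(s)$ is a linear combination of the fractions $\nu!/(s-\mu)^{\nu+1}$. Collect the terms of each exponent $\mu$ by a Taylor shift, and add the results along a binary tree. This gives $\hat\psi=\alpha/\chi$, where $\deg\chi\le D$ and the roots of $\chi$ lie in the open left half-plane. Moreover,
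$$\int_0^\infty t^\nu e^{\lambda t}\psi(t)\,dt=(-1)^\nu\hat\psi^{(\nu)}(-\lambda),\qquad \chi(-\lambda)\ne0 .$$
A remainder tree reduces $\alpha$ and $\chi$ modulo $(s+\lambda)^{\nu_\lambda+1}$ for all exponents $\lambda$ of $\varphi$. Taylor shifts and power series divisions then give the required derivatives. The moduli have total degree at most $D$, so each of these steps costs $O(D\log^2D)$. ∎

The next lemma solves linear differential equations, allowing for resonances and Jordan blocks.

**Lemma 2.** *Let $\varphi$ be an exponential polynomial of the appropriate dimension, with order $D$ and degree $\nu$.*

*(a) The solution of $\dot y=A_cy+\varphi$ with given $y(0)$ has order at most $D+n$ and degree at most $\nu+n$. The equation $\dot y=-A_c^\top y+\varphi$ has exactly one exponential polynomial solution, with order $D$ and degree $\nu$. Both are computed in $O(n^2(D+n))$ operations.*

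*(b) For bounded $r$, the equation*
$$\dot\psi=-\mathcal L_r(M^\top)\psi-\varphi\tag{2}$$
*has a solution with the same exponents as $\varphi$ and degree at most $\nu+2rn$. For $r=1$, its order is at most $D+2n$. Its cost is $O(n^{r+1})$ times its order.*

*Proof.* Pass to triangular coordinates and use back substitution. A scalar equation $\dot y=\mu y+p(t)e^{\lambda t}$ has a solution $\pi(t)e^{\lambda t}$, where $\pi$ is found by a two-term recurrence. Here $\deg\pi=\deg p$ if $\lambda\ne\mu$, and $\deg\pi=\deg p+1$ if $\lambda=\mu$. For the initial value problem we also add a multiple of $e^{\mu t}$.

Each diagonal entry $\mu$ thus raises the order and the degree by at most one, and it raises neither if $\operatorname{Re}\mu>0$. This proves the bounds in (a), and those in (b) for $r=1$. Uniqueness in (a) holds because the nonzero solutions of $\dot y=-A_c^\top y$ are unbounded.

For general $r$, put $Y=-\mathcal L_r(M^\top)$. Back substitution gives, for each exponent $\lambda$, a polynomial $\pi$ with $\dot\pi=(Y-\lambda I)\pi-p_\lambda$. The derivative $\pi^{(\nu_\lambda+1)}$ is a polynomial solution of the homogeneous equation. Its degree is therefore smaller than the size of the largest Jordan block of $Y$.

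The nilpotent part of $Y$ is a sum of $r$ commuting nilpotent matrices of index at most $2n$, so this size is at most $2rn$. Hence $\deg\pi\le\nu_\lambda+2rn$, and no higher coefficients need to be stored. The cost follows because the triangular form of $Y$ has $O(n)$ nonzero entries per row. ∎

### 3.2. Expansion of the closed-loop trajectory

Let $\Phi=\sum_{k\ge3}E_k$, so that $K(\xi,\nabla\Phi(\xi))=0$. Fix $x$, and define a formal series $z=(\xi,q)=\sum_{j\ge1}s^jz_j(t)$ by
$$\dot\xi=\nabla_qK(\xi,\nabla\Phi(\xi)),\qquad \xi(0)=sx,\qquad q=\nabla\Phi(\xi).\tag{3}$$

A tuple $\mathbf j=(j_1,\dots,j_r)$ of positive integers has *length* $r$ and *weight* $j_1+\dots+j_r$. We write $z_{\mathbf j}=z_{j_1}\otimes\dots\otimes z_{j_r}$ and $P_{\mathbf j}=P_r$. Let $\mathcal C(j)$ be the set of tuples of weight $j$ and length between $2$ and $\ell$.

**Lemma 3.** *Under Assumption 1,*
$$\dot z_j=Mz_j+\sum_{\mathbf i\in\mathcal C(j)}P_{\mathbf i}z_{\mathbf i},\qquad z_1(0)=(x,0),\qquad z_j(0)=(0,\nabla E_{j+1}(x))\quad(j\ge2).\tag{4}$$
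*For $j\le d$, the function $z_j$ is an exponential polynomial of order $O(n^j)$ and degree $O(n)$. Given the $P_i$, it can be computed in $O(n^{j+2})$ operations.*

*Proof.* Differentiating $K(\xi,\nabla\Phi(\xi))=0$ gives $\nabla_\xi K+\nabla^2\Phi\,\nabla_qK=0$. Thus $\dot q=\nabla^2\Phi\,\dot\xi=-\nabla_\xi K$, and $z$ solves (1). Comparing powers of $s$ gives (4).

By (3), both $\dot\xi_j-A_c\xi_j$ and $q_j$ are polynomials without constant term in $\xi_1,\dots,\xi_{j-1}$. By induction, every $z_j$ is an exponential polynomial.

Assume the bounds for all indices below $j$. The sum in (4) then has order $O(n^j)$ and degree $O(n)$. To form $P_r(z_{i_1}\otimes\dots\otimes z_{i_r})$, contract one factor at a time. The $l$th contraction acts on a tensor with $r+2-l$ indices and costs $O(n^{i_1+\dots+i_l+r+2-l})$. This is $O(n^{j+2})$, since $i_{l+1}+\dots+i_r\ge r-l$. As $M$ is block triangular, Lemma 2(a) yields first $q_j$, for which no initial value is needed, and then $\xi_j$. ∎

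Computing $z_{d-1}$ in this way gives $\nabla E_d(x)$ in $O(n^{d+1})$ operations. We now avoid the terms $z_j$ with large $j$ altogether.

### 3.3. Moving weight between two factors

For a tuple $\mathbf j$ of length $r$ and an exponential polynomial $\varphi$ with values in $\mathbb C^{(2n)^r}$, define the *term*
$$J(\varphi;\mathbf j)=\int_0^\infty\varphi(t)^\top z_{\mathbf j}(t)\,dt .$$
The function $\varphi$ is always stored explicitly. The factor $z_{\mathbf j}$ is represented by its tuple alone until its weight is small enough.

**Lemma 4.** *Under Assumption 1, the following identities hold.*

*(a) Start. For $k\ge3$, $v\in\mathbb C^n$ and $\varphi_0(t)=(0,-e^{A_ct}v)$,*
$$v^\top\nabla E_k(x)=\sum_{\mathbf i\in\mathcal C(k-1)}J(P_{\mathbf i}^\top\varphi_0;\mathbf i).\tag{5}$$

*(b) Absorption. Let $r\ge2$. Let $\varphi'$ be the contraction of the $l$th index of $\varphi$ with $z_{j_l}$, and let $\mathbf j'$ be $\mathbf j$ without its $l$th entry. Then $J(\varphi;\mathbf j)=J(\varphi';\mathbf j')$.*

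*(c) Splitting. Let $\psi$ be an exponential polynomial solution of (2). Then*
$$J(\varphi;\mathbf j)=\psi(0)^\top z_{\mathbf j}(0)+\sum_{l=1}^r\ \sum_{\mathbf i\in\mathcal C(j_l)}J(\psi_{l,\mathbf i};\mathbf j_{l,\mathbf i}).\tag{6}$$
*Here $\psi_{l,\mathbf i}$ results from applying $P_{\mathbf i}^\top$ to the $l$th index of $\psi$, and $\mathbf j_{l,\mathbf i}$ results from replacing $j_l$ by the entries of $\mathbf i$.*

*Proof.* We have $\dot\varphi_0=-M^\top\varphi_0$, so (4) gives
$$\frac{d}{dt}\big(\varphi_0^\top z_{k-1}\big)=\sum_{\mathbf i\in\mathcal C(k-1)}\varphi_0^\top P_{\mathbf i}z_{\mathbf i}.$$
Integrate over $[0,\infty)$ and use $-\varphi_0(0)^\top z_{k-1}(0)=v^\top\nabla E_k(x)$ to obtain (a). Part (b) only regroups the integrand.

For (c), the product rule and (4) give
$$\dot z_{\mathbf j}=\mathcal L_r(M)z_{\mathbf j}+\sum_{l=1}^r\sum_{\mathbf i\in\mathcal C(j_l)}z_{j_1}\otimes\dots\otimes P_{\mathbf i}z_{\mathbf i}\otimes\dots\otimes z_{j_r}.$$
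Together with (2), this shows that
$$\frac d{dt}(\psi^\top z_{\mathbf j})=-\varphi^\top z_{\mathbf j}+\sum_{l,\mathbf i}\psi_{l,\mathbf i}^\top z_{\mathbf j_{l,\mathbf i}}.$$
All these functions decay exponentially, and integration gives (6). ∎

To *finish* a term means to form $z_{\mathbf j}$ and apply Lemma 1 to each of the $(2n)^r$ components. A *schedule* decides from the tuple whether a term is absorbed, split or finished. Three observations apply to every schedule that starts from (5).

1. **The number of terms is bounded.** Absorption and splitting both decrease the positive integer $\sum_l(2j_l-1)$, which starts below $2k$. Each step creates a bounded number of terms.

2. **The boundary values are known.** All entries of all tuples are at most $k-2$. By (4), the vector $z_{\mathbf j}(0)$ in (6) involves only $x$ and $\nabla E_3(x),\dots,\nabla E_{k-1}(x)$. We therefore treat $k=3,\dots,d$ in turn.

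3. **One directional derivative suffices.** All exponents, degree bounds, comparisons and divisors depend only on the eigenvalues of $A_c$. The computation of $v^\top\nabla E_k(x)$ is thus a straight-line program in $v$. By the theorem of Baur and Strassen [16], all partial derivatives of the output of such a program can be computed within a constant factor of its length. This gives $\nabla E_k(x)$, and Euler's identity gives $E_k(x)=x^\top\nabla E_k(x)/k$.

It remains to bound the cost of a single step. For a term, we denote its length by $r$ and its weight by $b$, and we set $a=k-b$. Initially $a=1$. Absorbing $z_j$ increases $a$ by $j$, and splitting leaves $a$ unchanged.

### 3.4. The two-thirds schedule

The first schedule splits only terms of length one.

**Theorem 2.** *Let Assumption 1 hold and let $d\ge3$. In the cost model of Section 2.2, the values $E_k(x)$ and gradients $\nabla E_k(x)$, $3\le k\le d$, can be computed exactly at any given $x$ in*
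$$O\big(n^{\lfloor2d/3\rfloor+\ell}\big)$$
*operations.*

*Proof.* Fix $k$ and let $\beta=\lfloor2k/3\rfloor\ge2$. Forming the $P_i$ and $z_1,\dots,z_\beta$ costs $O(n^{\ell+2}+n^{\beta+2})=O(n^{\beta+\ell})$. Use the following schedule.

- If $r\ge2$ and $b\ge2k/3$, absorb a smallest entry.
- If $r=1$ and $b>2k/3$, split.
- Otherwise, finish.

Every term has $r\le\ell$. An absorption leaves weight at least $b/2\ge k/3$, so every term has $a\le\beta$. In particular, absorbed entries are at most $\beta$, and the corresponding $z_j$ are available.

The function $\varphi$ of each term has order $O(n^a)$. This is true at the start, an absorption of $z_j$ multiplies the order by $O(n^j)$, and a splitting adds at most $2n$ by Lemma 2(b).

At the start and in a splitting we have $a\le k/3$, and hence $a+1\le\beta$. Solving (2) costs $O(n^{a+2})$, and applying $P_{\mathbf i}^\top$ costs $O(n^{a+\ell+1})$. Absorbing $z_j$ costs $O(n^{a+j+r})$, where $a+j\le\beta$. All of these costs are $O(n^{\beta+\ell})$.

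A term created by (5) or (6) is absorbed at least once before it is finished. A finished term therefore has $r\le\ell-1$ and $a,b\le\beta$. By Lemma 1, it costs $O(n^{\beta+\ell-1}\log^2n)$. The observations of Section 3.3 complete the proof. ∎

**Remark 1.** In this schedule, the boundary term in (6) is itself a directional derivative of lower degree, so it can be computed recursively. The value $E_k(x)$, or one component of $B^\top\nabla E_k(x)$, therefore needs no reverse differentiation. For $\ell=2$, all arrays in this computation have $O(n^{\lfloor2d/3\rfloor+1})$ entries. A quartic approximation, for example, is evaluated with $O(n^3)$ storage instead of $O(n^4)$.

### 3.5. The one-half schedule

The previous schedule cannot balance three factors of weight $k/3$. To come closer to $k/2$, we absorb only small entries, and we split all remaining factors simultaneously. Since these factors are large, there are few of them.

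**Theorem 3.** *Under the hypotheses of Theorem 2, the same quantities can be computed exactly in*
$$O\big(n^{d/2+\sqrt d+\ell+2}\big)$$
*operations.*

*Proof.* Fix $k$, and put $\beta=(k+\sqrt k)/2$ and $\sigma=k/2+\sqrt k+\ell$. Forming the $P_i$ and all $z_j$ with $j\le\beta$ costs $O(n^{\sigma+2})$. Use the following schedule.

- If $b\le\beta$, finish.
- If $b>\beta$ and some entry is at most $\sqrt k$, absorb it.
- Otherwise, split.

We claim that every term satisfies
$$a\le\beta,\qquad r\le b/\sqrt k+\ell.\tag{7}$$
At the start, $a=1$ and $r\le\ell$. An absorption leads to $a<k-\beta+\sqrt k=\beta$. It lowers $r$ by one and $b/\sqrt k$ by at most one, so it preserves (7). Before a splitting all entries exceed $\sqrt k$, so $r<b/\sqrt k$. The splitting keeps $a$ and $b$ and raises $r$ by at most $\ell-1$. This proves the claim.

The function $a\mapsto a+(k-a)/\sqrt k$ is increasing. Hence (7) gives, for every term,
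$$a+r\le\beta+\frac{k-\beta}{\sqrt k}+\ell\le\sigma.\tag{8}$$
For a finished term it also gives
$$b+r\le\beta+\frac{\beta}{\sqrt k}+\ell\le\sigma+1.\tag{9}$$

The function $\varphi$ of each term has $O(n^a)$ exponents and degree $O(n)$. Indeed, absorbing $z_j$ multiplies the number of exponents by $O(n^j)$, while splitting creates no new exponent, by Lemma 2(b). Each of the boundedly many steps adds $O(n)$ to the degree. Thus $\varphi$ has order $O(n^{a+1})$.

Let $a'$ and $r'$ refer to a newly created term. Absorbing $z_j$ costs $O(n^{a+1+j+r})=O(n^{a'+r'+2})$. In a splitting, solving (2) and evaluating the boundary term cost $O(n^{a+r+2})$. Applying $P_{\mathbf i}^\top$, there or at the start, costs $O(n^{a'+r'+2})$. By (8), all of these costs are $O(n^{\sigma+2})$.

By Lemma 1, finishing a term costs $O\big(n^r(n^{a+1}+n^b)\log^2n\big)$. By (8) and (9), this is $O(n^{\sigma+1}\log^2n)$. The observations of Section 3.3 complete the proof. ∎

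**Remark 2.** The bound of Theorem 3 overtakes that of Theorem 2 only near $d=60$. Its role is to identify the growth rate $d/2$, which Section 4.2 matches by a reduction.

### 3.6. Complete algorithm

Algorithm 1 collects the steps. With the better of the two schedules it costs $O(n^\theta)$, where
$$\theta=\ell+\min\big\{\lfloor2d/3\rfloor,\ d/2+\sqrt d+2\big\}.$$

> **Algorithm 1.** Exact evaluation of an energy function expansion.
>
> *Input:* $f,g,h$, $\eta$, $W$, $A_c=QTQ^{-1}$, a degree $d$ and a state $x$.
>
> *Output:* $E_k(x)$ and $\nabla E_k(x)$ for $3\le k\le d$.
>
> 1. Form $M$ and $P_2,\dots,P_\ell$ in (1).
> 2. For $k=3,\dots,d$:
>    - (a) Compute the missing $z_j$ with $j\le\beta$ by Lemma 3.
>    - (b) Create the terms in (5), and process them by the chosen schedule.
>    - (c) Add the finished terms and the boundary terms to obtain $v^\top\nabla E_k(x)$.
>    - (d) Differentiate (b) and (c) with respect to $v$ in reverse mode, and set $E_k(x)=x^\top\nabla E_k(x)/k$.

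The algorithm also gives access to the coefficients of Theorem 1.

**Corollary 1.** *Let the hypotheses of Theorem 2 hold and let $3\le k\le d$. Any entry of $w_k$ can be computed exactly in $O(n^\theta)$ operations. For $V\in\mathbb R^{n\times\rho}$, the coefficient $(V^{\otimes k})^\top w_k$ of the restricted energy function can be computed exactly in $O(\rho^kn^\theta)$ operations.*

*Proof.* Apply the polarization identity
$$w_k^\top(v_1\otimes\dots\otimes v_k)=\frac2{k!}\sum_{\mathcal I\subseteq\{1,\dots,k\}}(-1)^{k-|\mathcal I|}E_k\Big(\sum_{i\in\mathcal I}v_i\Big)$$
to unit vectors or to columns of $V$. ∎

### 3.7. Finite-precision implementation

The polynomials in Lemma 1 can have very long coefficients. The next result shows that the lower growth rate of the exponent does not depend on treating long numbers at unit cost. We call an input an *$L$-bit input* if the real and imaginary parts of all system coefficients, of $\eta$, and of the entries of $x,W,Q,Q^{-1},T$ are quotients of $L$-bit integers.

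**Theorem 4.** *There is an absolute constant $c$ with the following property. For $L$-bit inputs satisfying Assumption 1, the output of Algorithm 1 can be computed with absolute error $2^{-L}$ in $O(n^{\theta+c}L^c)$ bit operations.*

*Proof.* Replace reverse differentiation by $n$ runs in which $v$ is a unit vector. Store the exponents exactly and the coefficients in fixed point. Every exponent, and every sum or difference $\lambda\pm\mu$ that occurs, is a signed sum of boundedly many eigenvalues. It therefore has $O(L)$ bits, and if it is nonzero, its modulus lies between $2^{-O(L)}$ and $2^{O(L)}$. Put $\tau=n^2(L+\log2n)$.

Every chain of dependent quantities passes through a bounded number of stages of two kinds. A stage of the first kind is a linear or bilinear map with polynomially many terms and multipliers of modulus at most $2^{O(\tau)}$. This includes the final integrals, whose multipliers are
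$$\int_0^\infty t^{\nu+\nu'}e^{(\lambda+\mu)t}dt=\frac{(\nu+\nu')!}{(-\lambda-\mu)^{\nu+\nu'+1}},\qquad \nu,\nu'=O(n).\tag{10}$$

A stage of the second kind is a back substitution. Each off-diagonal entry of a triangular Kronecker sum moves one index in a fixed direction, so chains of dependent scalar equations have length $O(n)$. Each scalar equation is a recurrence of length $O(n)$. The stage is thus a linear recursion of depth $O(n^2)$, in which each step combines polynomially many numbers with multipliers of modulus at most $2^{O(L+\log2n)}$.

It follows that all exact intermediate values are bounded by $2^{O(\tau)}$. As long as the errors stay below one, they are amplified by at most $2^{O(\tau)}$. Hence $O(\tau)$ bits suffice, provided that the final integrals are computed to that accuracy.

For these integrals we replace Lemma 1 by the multipole method [17]. Treat each of the $O(n^2)$ pairs $(\nu,\nu')$ in (10) separately. Enclose the points $-\lambda$ and $\mu$ in a square and subdivide it dyadically. Assign each pair $(-\lambda,\mu)$ to the first level at which its two cells do not touch. Only $O(L)$ levels occur, and each cell is paired with at most 27 others.

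For two paired cells, write $-\lambda-\mu=\Delta+\delta_1-\delta_2$. Here $\Delta$ is the difference of the centers, and the offsets from the centers satisfy $|\delta_1|+|\delta_2|\le|\Delta|/\sqrt2$. Therefore $O(\tau)$ terms of the binomial series approximate (10) to the required accuracy. The truncated series is a polynomial in $\delta_1$ and $\delta_2$. The contribution of the two cells is thus determined by $O(\tau)$ weighted power sums of the offsets in each cell.

Visiting only nonempty cells, we compute a scalar integral with $D$ exponents in $O(D\tau^{c'})$ bit operations, where $c'$ is absolute. The counts in Theorems 2 and 3 now give the claim. ∎

## 4. Examples

Section 4.1 illustrates the identities on a system with a known energy function. Section 4.2 constructs systems for which evaluation is hard.

### 4.1. A scalar example

Let $\dot x=-x+x^2+u$, $y=\sqrt3\,x$ and $\eta=1$. The future energy function satisfies
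$$\mathcal E'(x)=-x+x^2+x\sqrt{(1-x)^2+3}=x+\tfrac12x^2+\tfrac3{16}x^3+\cdots .$$
Here $W=1$ and $A_c=-2$, and (1) reads $\dot\xi=-2\xi-q+\xi^2$, $\dot q=2q-3\xi^2-2q\xi$.

For $x=v=1$ we have $z_1=(e^{-2t},0)$, and (5) gives $E_3'(1)=\int_0^\infty3e^{-6t}dt=\tfrac12$. For $k=4$, absorbing $z_1$ in (5) gives $E_4'(1)=J(\varphi;(2))$ with $\varphi=(6,2)e^{-4t}$. Equation (2) is solved by $\psi=(1,\tfrac12)e^{-4t}$. Since $z_2(0)=(0,\tfrac12)$ and $P_2(z_1\otimes z_1)=(1,-3)e^{-4t}$, splitting yields
$$E_4'(1)=\tfrac14-\tfrac12\int_0^\infty e^{-8t}dt=\tfrac3{16}.$$
This is the correct coefficient, obtained without computing the function $z_2$.

### 4.2. Oscillator networks that count solutions of $k$-SUM

Let $k\ge3$ and $U\ge1$, and let $X_1,\dots,X_k\subseteq\{0,\dots,U\}$ be nonempty sets with at most $N$ elements each. The counting version of $k$-SUM asks for the number $\Sigma$ of tuples in $X_1\times\dots\times X_k$ with $a_1+\dots+a_{k-1}=a_k$. We encode $\Sigma$ in an integral of a product of cosines, a device that goes back to Plaisted [18]. In this section the constants in $O(\cdot)$ are absolute.

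**Theorem 5.** *For each such instance there are a quadratic system with $n\le k(2N+1)$ states and a state $x$ with the following properties. The matrix $A$ is normal and Hurwitz, and $C$ is invertible. Whenever $\eta BB^\top=0$, for instance in the open-loop case $\eta=0$, Assumption 1 holds for the future energy function with $W$ positive definite, and*
$$\big|k\,2^{k-1}E_k(x)-\Sigma\big|\le\tfrac18 .$$
*The data $A,F,C,x,W,Q,Q^{-1},T$ have $L$-bit entries with $L=O(k\log2N+\log2U)$, and can be written down in $n^3L^{O(1)}$ bit operations.*

*Proof.* Put $Z=kU+1$ and $\Omega=8k^2(2N)^k$. To $a\in X_j$ assign the frequency $\omega_{j,a}=\Omega(a+Z)$ if $j<k$, and $\omega_{k,a}=\Omega(a+(k-1)Z)$ if $j=k$. Let $\omega_*$ be the largest frequency and let $\kappa=(2+\omega_*)\Omega$.

For each pair $(j,a)$ take a two-dimensional linear oscillator with matrix $\begin{bmatrix}-1&-\omega_{j,a}\\ \omega_{j,a}&-1\end{bmatrix}$ and initial state $(1,0)$. Let $\phi_j$ be the sum of the first coordinates of the oscillators belonging to $X_j$, so that
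$$\phi_j(t)=e^{-t}\sum_{a\in X_j}\cos(\omega_{j,a}t).$$
Set $y_1=\phi_1$ and add the states
$$\dot y_j=\kappa(\phi_jy_{j-1}-y_j),\qquad y_j(0)=0,\qquad 2\le j\le k-1 .$$
These initial values define $x$. The outputs are $y_{k-1}+\phi_k$ and $\kappa^{-1}$ times each state other than $y_{k-1}$.

This system is quadratic, and $A$ and $C$ are as claimed. The Riccati equation reduces to $A^\top W+WA+C^\top C=0$, whose solution is positive definite. This equation and the diagonalization of $A$ decouple into blocks of size at most $2\times2$, which gives the statements about the data.

The HJB equation says that $\frac d{dt}\mathcal E(\xi)=-\frac12\|C\xi\|^2$ along trajectories. Thus $E_k(x)$ is the coefficient of $s^k$ in $\frac12\int_0^\infty\|C\xi\|^2dt$ for the initial state $sx$. This scaling multiplies the oscillator states by $s$ and $y_j$ by $s^j$. Therefore
$$E_k(x)=\int_0^\infty y_{k-1}\phi_k\,dt+\varepsilon,$$
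where $\varepsilon=\frac1{2\kappa^2}\|y_{k/2}\|_{L^2}^2$ for even $k$ and $\varepsilon=0$ for odd $k$. Convolution with $\kappa e^{-\kappa t}$ does not increase $L^p$ norms. Hence $\|y_j\|_{L^2}\le N^j$ and $0\le\varepsilon\le N^k/\Omega$.

Let $\pi_j=\phi_1\cdots\phi_j$ and $\delta_j=y_j-\pi_j$. Then $\delta_1=0$, and for $j\ge2$,
$$\dot\delta_j=\kappa(\phi_j\delta_{j-1}-\delta_j)-\dot\pi_j,\qquad|\delta_j(0)|\le N^j,\qquad\|\dot\pi_j\|_{L^1}\le(1+\omega_*)N^j .$$
Variation of constants gives $\|\delta_j\|_{L^1}\le N\|\delta_{j-1}\|_{L^1}+N^j/\Omega$, and so $\|\delta_{k-1}\|_{L^1}\le(k-2)N^{k-1}/\Omega$. Consequently,
$$\Big|E_k(x)-\int_0^\infty\pi_k\,dt\Big|\le\frac{kN^k}\Omega.\tag{11}$$

Expanding the product of cosines gives
$$\int_0^\infty\pi_k\,dt=2^{-k}\sum_{a_1,\dots,a_k}\ \sum_{\epsilon\in\{\pm1\}^k}\frac{k}{k^2+\big(\sum_j\epsilon_j\omega_{j,a_j}\big)^2}.$$
Since $Z>kU$, the signed sum of frequencies vanishes exactly when $\epsilon_1=\dots=\epsilon_{k-1}=-\epsilon_k$ and $a_1+\dots+a_{k-1}=a_k$. These terms contribute $2^{1-k}\Sigma/k$. Every other signed sum has modulus at least $\Omega$, so the other terms contribute at most $kN^k/\Omega^2$. With (11) we obtain
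$$\big|k2^{k-1}E_k(x)-\Sigma\big|\le k^2(2N)^k/\Omega=\tfrac18.\qquad∎$$

**Corollary 2.** *Consider quadratic systems and $L$-bit inputs satisfying Assumption 1.*

*(a) If $k$ is part of the input, computing $E_k(x)$ with absolute error $4^{-k}$ is #P-hard.*

*(b) Fix $k\ge3$ and $\alpha\ge3$. Suppose that $E_k(x)$ can be computed with absolute error $4^{-k}$ in $n^\alpha\operatorname{poly}(L)$ bit operations. Then the solutions of $k$-SUM can be counted in $N^\alpha\operatorname{poly}(\log 2NU)$ bit operations.*

*Proof.* Since $k2^{k-1}4^{-k}+\frac18<\frac12$, rounding recovers $\Sigma$ from such an approximation. This proves (b). For (a), take $X_j=\{0,b_j\}$ for $j<k$ and $X_k=\{b\}$, where $b_j$ and $b$ are positive integers. Then $\Sigma$ is the number of subsets of the $b_j$ with sum $b$, and computing this number is #P-complete. ∎

Meeting in the middle solves $k$-SUM with exponent $\lceil k/2\rceil$. For polynomially bounded integers, recent work lowers the exponent of the decision problem by a positive amount when $k=3$ [19] and, with randomization, for every odd $k$ [20]. We know of no algorithm with exponent $ck$ for a constant $c<1/2$ and all large $k$. By Corollary 2, replacing $d/2$ by $cd$ in the exponent of Theorem 4 would provide one. The hard systems oscillate much faster than they decay, so this does not limit approximate methods that assume strong damping.

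## 5. Conclusions and future directions

Exact evaluation of the Taylor approximations to the $\mathcal H_\infty$ energy functions does not require solving the linear systems with $n^d$ unknowns that define them. For quadratic systems, under the hypotheses of [5], the exponent $d+1$ drops to $\lfloor2d/3\rfloor+2$ and to $d/2+\sqrt d+4$. A smaller leading coefficient in the finite-precision bound would improve the known algorithms for $k$-SUM.

Two questions remain. We do not know whether the term $\sqrt d$ can be replaced by a constant. In addition, our results are operation counts, with constants that grow rapidly with $d$, and the method has not been implemented. Theorem 4 uses extended precision, and a version that is stable in standard floating-point arithmetic would have to treat nearly equal exponents together.
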